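# Bit complexity of quantized distributed optimization on arbitrary networks and a nearly optimal strategy for using the links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many bits the links of an arbitrary network must carry for $N$ agents to minimize the average of their smooth local costs on $\mathbb R^n$, when $n$ is large. Let $\kappa$ be the condition number and $\varepsilon$ the accuracy. For convex local costs, the answer is of max-flow min-cut type. Up to polylogarithmic factors in $N\kappa$, link budgets suffice if and only if every set $A$ of at most half of the agents can exchange $n\sqrt{1+\kappa|A|/N}\log(1/\varepsilon)$ bits with its complement. If only the aggregate cost is convex, this condition can be wrong by a polynomial factor. We find the condition on families of disjoint sets that replaces it, up to a factor $\kappa^{o(1)}\operatorname{polylog}N$. The lower bounds allow arbitrary encoders, any number of rounds and unlimited local computation.

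## 1. Introduction

Consider $N$ agents, placed at the nodes of a graph $\mathcal G$, who want to solve
$$\min_{x\in\mathbb R^n} f(x):=\frac1N\sum_{i=1}^N f_i(x).$$
Agent $i$ has access to $f_i$ only. Whatever it learns about the other costs must arrive as finitely many bits over the links of $\mathcal G$.

A basic method for this setting is the quantized decentralized gradient descent of [RMHP],
$$x_i(k+1)=(1-\gamma+\gamma w_{ii})x_i(k)+\gamma\sum_{j\ne i}w_{ij}Q(x_j(k))-\alpha\gamma\nabla f_i(x_i(k)),$$
where $Q$ is an unbiased quantizer and $(w_{ij})$ is a mixing matrix. Choi and Lee [CL] proved that it approaches a neighborhood of the minimizer geometrically when only $f$ is strongly convex, and they proposed to reduce the stepsizes in stages. Methods that quantize differences converge linearly [KKJRS]. These methods use every link at every iteration, and their guarantees depend on the spectral gap $1-\beta$ of the mixing matrix. They do not tell us how much traffic a given network actually needs.

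The study of bit complexity goes back to Tsitsiklis and Luo [TL]. Alistarh and Korhonen [AK] proved lower bounds for $N$ agents and left the dependence on $\kappa$ open. For algorithms whose iterates obey span restrictions, the optimal number of rounds was studied in [AS, SBBLM]. It is of order $\sqrt{\kappa/(1-\beta)}\log(1/\varepsilon)$ on the worst graph with a given gap. The work [HHY] treats span algorithms with compressed uplinks on a star, and [T] studies the running time of stochastic methods under bandwidth constraints.

In this work we answer the question for every network and every allocation of bits to its links. Suppose that the link $e$ may carry $b_e\,n\log(1/\varepsilon)$ bits, and let $b(\partial A)$ be the sum of $b_e$ over the links leaving $A$. For convex local costs, we show that the condition
$$b(\partial A)\gtrsim\sqrt{1+\kappa|A|/N}\qquad\text{whenever }1\le |A|\le N/2 \tag{1.1}$$
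is necessary, and is sufficient up to logarithms. Under the weaker assumptions of [CL], the right condition is
$$\max_j b(\partial A_j)\gtrsim\sqrt{1+\kappa\sqrt m\,\min_j|A_j|/N}\qquad\text{for all disjoint }A_1,\dots,A_m. \tag{1.2}$$
For example, on a square grid with convex costs, the optimal budget per link is $1+\sqrt{\kappa/N}$ up to logarithms. Accelerated gossip [SBBLM] uses $\sqrt{\kappa N}$, and Nesterov's method over a spanning tree uses $\sqrt\kappa$.

The difficulty in attaining (1.1) is that it concerns sets of all sizes at once. Full gradients overload the cuts around small sets, while sampling one agent at a time overloads the balanced cuts. Our method runs an accelerated iteration on all dyadic time scales simultaneously, and samples a larger part of the network on each slower scale.

Several tools come from earlier work. The upper bounds use Räcke's decomposition [R], negative momentum and random snapshots [A1, KHR, AM], nested variance reduction [ZXG], accelerated proximal steps [LMH] applied recursively in the spirit of [ST], and the modular sums of [KM]. On a star, (1.1) and (1.2) reproduce the exponents known for finite-sum gradient oracles [A1, A2, WS, ZG]. The lower bounds use the usual simulation across cuts (see [CRR]). They also use the martingale view of a protocol, with additional clean-up messages, from [GSTW].

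Section 2 states the results and describes the strategy. Section 3 derives the sequential estimates, and Section 4 proves the main theorems. Section 5 evaluates the conditions on examples.

## 2. Main result

We use the following assumptions.

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2.** The function $f$ is $\mu$-strongly convex, and its minimizer satisfies $\|x_*\|\le1$.

**Assumption 3.** The graph $\mathcal G=(\mathcal V,\mathcal E)$ is undirected and connected, with $N\ge2$ nodes.

The next assumption is imposed only where stated.

**Assumption 4.** Each $f_i$ is convex.

Throughout, $\kappa=L/\mu\ge4$ and $0<\varepsilon\le1/100$. Unless stated otherwise, $c$ and $C$ denote positive absolute constants. We write
$$D_F(x,u)=F(x)-F(u)-\langle\nabla F(u),x-u\rangle.$$

A *protocol* is a finite sequence of one-bit transmissions along links. The agents know $\mathcal G,L,\mu,\varepsilon$ and share a random seed, which determines the order of the transmissions. Each bit is an arbitrary measurable function of the seed, the sender's entire cost function and the bits the sender has received. At the end, each agent outputs a function of the same data. The protocol *solves* a class of problems if, on every problem in the class, all outputs lie within $\varepsilon$ of $x_*$ with probability at least $2/3$.

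We call a vector $b=(b_e)_{e\in\mathcal E}$ of positive numbers *admissible* for a class if, for all sufficiently large $n$, some protocol solves the class with at most $b_e\,n\log(1/\varepsilon)$ bits on each link $e$. Define
$$\Gamma_1(b)=\min_{1\le|A|\le N/2}\frac{b(\partial A)}{\sqrt{1+\kappa|A|/N}},\qquad
\Gamma_*(b)=\min_{A_1,\dots,A_m}\frac{\max_j b(\partial A_j)}{\sqrt{1+\kappa\sqrt m\min_j|A_j|/N}}.$$
The second minimum is over all families of $m\ge2$ disjoint nonempty sets of agents. The family $(A,\mathcal V\setminus A)$ shows that $\Gamma_*\le\Gamma_1$.

### 2.1. Theoretical estimates

**Theorem 2.1.** *For the class given by Assumptions 1–4, the following hold.*

1. *If $b$ is admissible, then $\Gamma_1(b)\ge c$.*
2. *If $\Gamma_1(b)\ge C\log^{11}(N\kappa)$, then $b$ is admissible.*

**Theorem 2.2.** *For the class given by Assumptions 1–3, the following hold.*

1. *If $b$ is admissible, then $\Gamma_*(b)\ge c$.*
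2. *If $\Gamma_*(b)\ge C(\log N)^7\exp\big(C\sqrt{\log\kappa\log\log\kappa}\big)$, then $b$ is admissible.*

The lower bounds hold already for quadratic costs. They are asymptotic in $n$, and we give no explicit threshold. The protocols work for every $n\ge N^2$, use only gradients, and need no bound on $\nabla f_i(x_*)$. The theorems concern the total traffic on each link, not the elapsed time.

### 2.2. Strategy for using the links

Rescale $b$ so that the relevant quantity, $\Gamma_1(b)$ or $\Gamma_*(b)$, equals $1$. The strategy has three phases.

**(Phase 1)** We replace the network by a tree.

**Lemma 2.3** ([R]). *There is a rooted tree of depth $O(\log N)$ with leaf set $\mathcal V$ and the following property. Let $A_v$ be the set of leaves below a node $v$, and give the edge above $v$ the capacity $b_v=b(\partial A_v)$. Then any demands between pairs of leaves that fit within these capacities can be routed fractionally in $\mathcal G$ with load at most $C(\log N)^3b_e$ on each link $e$.*

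We may assume that every internal node has at least two children. We then move the root to the deepest node with more than $N/2$ leaves below it, and redefine $A_v$ accordingly. Complementary sets have the same boundary, so the edge above $v$ still has capacity $b_v=b(\partial A_v)$. Every non-root node now has $1\le|A_v|\le N/2$, and therefore
$$b_v^2\ge1+\kappa|A_v|/N. \tag{2.1}$$
Let $h=O(\log N)$ be an upper bound for both the depth and $1+\log_2N$.

**(Phase 2)** The root runs an iteration that consults random subtrees. Given $\tau\in(0,1]$, put $\pi_{\rm root}=1$ and $\pi_v=\min\{\pi_{v'},\tau b_v\}$, where $v'$ is the parent of $v$. The root is selected. Each child $v$ of a selected node is selected independently with probability $\pi_v/\pi_{v'}$. Set
$$\hat f=\frac1N\sum_{i\text{ selected}}\frac{f_i}{\pi_i}.$$

A *call* $(x,y,\tau)$ draws a fresh subtree, sends $x,y$ down, and sums $\nabla\hat f(x)-\nabla\hat f(y)$ on the way up. We say that it has *cost* $\tau$. A *full call* returns $\nabla f(x)$ and has cost $1$. In both cases, the edge above $v$ is used with probability at most $b_v$ times the cost.

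For convex local costs, the iteration is Algorithm 1, written for $\mu=1$. Its parameters are, for $0\le l\le H$,
$$H=\lceil\log_4\kappa\rceil,\quad\theta=\frac{2^{-H}}{16\sqrt h},\quad p_l=2^{-l},\quad\tau_l=2^{l-H},\quad P=\sum_{l=0}^Hp_l,\quad q_l=\frac{(1-\theta)p_l}{P}.$$

> **Algorithm 1.** Set $y^l=z^l=0$ for all $l$, and set $l_*=H$. Repeat the following steps, and finally output $y^0$.
>
> 1. Put $x=\theta z^0+\sum_lq_ly^l$. Write $u^0=x$ and $u^l=y^l$ for $l\ge1$.
> 2. Renew $d^l$ for every $l\le l_*$. For $l<H$, it is the answer to the call $(u^l,u^{l+1},\tau_l)$. For $l=H$, it is the answer to a full call at $u^H$.
> 3. Put $z^+=\theta\big(x-\sum_ld^l\big)+\sum_lq_lz^l$ and $y^+=x+\theta(z^+-z^0)$.
> 4. Draw $l_*\in\{0,\dots,H\}$ independently with $\mathbb P(l_*\ge l)=p_l$. Set $(y^l,z^l)=(y^+,z^+)$ for all $l\le l_*$.

For nonconvex local costs we use a recursive iteration, given in Section 3.1.

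**(Phase 3)** The agents test the output by a full call. If the test shows that their bound on $\|\nabla f\|$ can be halved, they recenter the problem and halve the quantization step. They then return to Phase 2.

## 3. Sequential estimates

### 3.1. Estimates for the strategy

In this subsection $\mu=1$, so $L=\kappa$. We distinguish two cases:

- **Case (a):** Assumptions 1–4 hold and $\Gamma_1(b)=1$.
- **Case (b):** Assumptions 1–3 hold and $\Gamma_*(b)=1$.

The first lemma turns the cut conditions into variance bounds.

**Lemma 3.1.** *The answer to a call $(x,y,\tau)$ has mean $\nabla f(x)-\nabla f(y)$. Its variance $V_\tau(x,y)$ vanishes for $\tau=1$, and*
$$V_\tau(x,y)\le\begin{cases}4h\tau^{-2}\big(D_f(x,u)+D_f(y,u)\big)\quad\text{for every }u,&\text{in case (a)},\\[2pt] 10h^2\tau^{-4}\|x-y\|^2,&\text{in case (b)}.\end{cases}$$

*Proof.* Put $f_v=N^{-1}\sum_{i\in A_v}f_i$ and $g_v=\nabla f_v(x)-\nabla f_v(y)$. Let $\mathbf 1_v$ indicate that $v$ is selected. The error of the answer is
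$$\sum_{v\neq\rm root}\Big(\frac{\mathbf 1_v}{\pi_v}-\frac{\mathbf 1_{v'}}{\pi_{v'}}\Big)g_v.$$
When parents are listed before children, the terms are martingale differences. Moreover, $\pi_v\ne\pi_{v'}$ implies $\pi_v=\tau b_v<1$. Hence
$$V_\tau(x,y)=\sum_v\Big(\frac1{\pi_v}-\frac1{\pi_{v'}}\Big)\|g_v\|^2\le\sum_{v:\,\tau b_v<1}\frac{\|g_v\|^2}{\tau b_v}. \tag{3.1}$$
By (2.1), the last sum is empty for $\tau=1$.

In case (a), $f_v$ is convex and $b_v^2$-smooth by (2.1). Thus
$$\|g_v\|^2\le4b_v^2\big(D_{f_v}(x,u)+D_{f_v}(y,u)\big).$$
We insert this in (3.1), and use $(\tau b_v)^{-1}\le(\tau b_v)^{-2}$ and $\sum_vD_{f_v}\le hD_f$.

In case (b), group the nodes in (3.1) by their depth, by the dyadic interval $[a,2a)$ containing $|A_v|$, and by the integer $s\ge0$ with $2^{-s-1}\le\tau b_v<2^{-s}$. A group of $m$ nodes gives $m$ disjoint sets. Therefore
$$\kappa\sqrt m\,a/N\le(2^{-s}/\tau)^2,$$
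by $\Gamma_*(b)=1$ if $m\ge2$ and by (2.1) if $m=1$. The group contributes at most
$$m\,(2\kappa a/N)^2\,2^{s+1}\|x-y\|^2\le8\cdot2^{-3s}\tau^{-4}\|x-y\|^2.$$
Summing over $s$, and over at most $h^2$ choices of depth and size, gives the claim. ∎

Next we estimate one step of Nesterov's method when the previous iterate is replaced by a mixture of stored iterates.

**Lemma 3.2.** *Let $F$ be $1$-strongly convex and $\kappa$-smooth with minimizer $x_*$, and put*
$$\Psi(y,z)=F(y)-F(x_*)+\tfrac12\|z-x_*\|^2.$$
*Let $\theta,q_l>0$ satisfy $\theta+\sum_lq_l=1$. For any $y^l,z^l,\xi$, set*
$$x=\theta z^0+\sum_lq_ly^l,\qquad z^+=\theta(x-\nabla F(x)-\xi)+\sum_lq_lz^l,\qquad y^+=x+\theta(z^+-z^0).$$
*Then $\Psi^+=\Psi(y^+,z^+)$ and $\Psi^l=\Psi(y^l,z^l)$ satisfy*
$$\Psi^+\le\sum_lq_l\Big[\Psi^l-D_F(y^l,x)-\tfrac12\|z^+-z^l\|^2\Big]+\frac{\kappa\theta^2}2\|z^+-z^0\|^2-\theta\langle\xi,z^+-x_*\rangle.$$

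*Proof.* Let $\ell$ be the tangent plane of $F$ at $x$. Since $y^+=\theta z^++\sum_lq_ly^l$, smoothness gives
$$F(y^+)\le\theta\ell(z^+)+\sum_lq_l\ell(y^l)+\frac{\kappa\theta^2}2\|z^+-z^0\|^2.$$
Here $\ell(y^l)=F(y^l)-D_F(y^l,x)$. Strong convexity gives
$$\ell(z^+)\le F(x_*)-\tfrac12\|x-x_*\|^2+\langle\nabla F(x),z^+-x_*\rangle.$$
Finally, substitute $\theta\nabla F(x)=-\theta\xi+\theta(x-z^+)+\sum_lq_l(z^l-z^+)$, and apply
$$2\langle a-z^+,z^+-x_*\rangle=\|a-x_*\|^2-\|z^+-x_*\|^2-\|a-z^+\|^2$$
with $a=x$ and $a=z^l$. ∎

For errors $\zeta$ that need not be centered, we use
$$-\theta\langle\zeta,z^+-x_*\rangle\le\tfrac\theta2\Psi^++\theta\|\zeta\|^2. \tag{3.2}$$

**Proposition 3.3.** *Suppose that $\|\nabla f(0)\|\le1$. There are $\Lambda=(N\kappa)^C$ and an iteration with the following properties. They hold even if each answer, when it is returned, is perturbed by a vector of norm at most $\omega=1/\Lambda$.*

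1. *There are at most $\Lambda$ calls. Their costs are drawn in advance and are at least $1/\Lambda$. The expected total cost is at most*
$$\mathcal C=\begin{cases}C\sqrt h\log^3\kappa&\text{in case (a)},\\ C\sqrt h\exp\big(C\sqrt{\log\kappa\log\log\kappa}\big)&\text{in case (b)}.\end{cases}$$
2. *The query points and the output $\hat x$ are linear combinations of earlier answers, with coefficients drawn in advance. Their second moments are at most $\Lambda$.*
3. *$\mathbb E\|\hat x-x_*\|^2\le(100\kappa)^{-2}$.*

*Proof in case (a).* We use Algorithm 1. By telescoping,
$$\sum_ld^l=\nabla f(x)+\sum_{l<H}\xi^l+\zeta,$$
where $\xi^l$ is the sampling error of $d^l$ and $\|\zeta\|\le(H+1)\omega$.

Condition on the whole sequence of draws of $l_*$. The subtree behind the current $d^l$ was drawn after the current $u^l,u^{l+1},z^l$ were fixed. Hence
$$\mathbb E\langle\xi^l,z^l-x_*\rangle=0,\qquad\mathbb E\|\xi^l\|^2=\mathbb E\,V_{\tau_l}(u^l,u^{l+1}).$$
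Since $q_l\tau_l\ge2^{-H}/4$, we have $4h\theta^2/(q_l\tau_l^2)\le q_l/4$. Young's inequality and Lemma 3.1, applied pointwise with $u=x$, give
$$-\theta\,\mathbb E\langle\xi^l,z^+-x_*\rangle\le\frac{q_l}4\,\mathbb E\Big[\|z^+-z^l\|^2+D_f(u^l,x)+D_f(u^{l+1},x)\Big].$$
The negative terms of Lemma 3.2 absorb these terms and the term containing $\kappa\theta^2$, because $D_f(u^0,x)=0$, $q_{l-1}=2q_l$ and $\kappa\theta^2/2\le q_0/4$. Using (3.2) for $\zeta$, we obtain
$$\mathbb E\Psi^+\le\Big(1-\frac\theta2\Big)\sum_l\frac{p_l}P\,\mathbb E\Psi^l+2\theta(H+1)^2\omega^2.$$

Step 4 replaces $\mathbb E\Psi^l$ by $(1-p_l)\mathbb E\Psi^l+p_l\mathbb E\Psi^+$. Put $\rho=\theta/(4H+4)$ and $a_l=p_l/(p_l-\rho)\in[1,2]$. Then
$$\sum_la_lp_l\le P(1+\theta/2),\qquad a_l(1-p_l)+p_l=(1-\rho)a_l.$$
Thus the value $\Phi_t$ of $\sum_la_l\mathbb E\Psi^l$ after $t$ iterations satisfies
$$\Phi_{t+1}\le(1-\rho)\Phi_t+6\theta(H+1)^2\omega^2,$$
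and so
$$\Phi_t\le2(H+1)\kappa(1-\rho)^t+24(H+1)^3\omega^2.$$
This bounds all second moments, and $C\rho^{-1}\log\kappa$ iterations give (3). The first iteration costs at most $2$. Each later one has expected cost $\sum_lp_l\tau_l=(H+1)2^{-H}$. This gives (1).

*Proof in case (b).* Put
$$r=\max\big\{100,\exp\sqrt{\log\kappa\log\log\kappa}\big\},\qquad\delta=r^{-3},\qquad\lambda_j=r^{2j}.$$
Let $J$ be the least integer with $\lambda_J\ge\kappa/\delta$, and put $\omega_j=r^{3(J-j)}\omega$.

We first record a consequence of Lemma 3.2. Apply it repeatedly with a single stored pair, an $r^2$-smooth function $F$ with minimizer $p$, and $\theta=1/(2r)$. Start from $y=z$ at distance $d$ from $p$. By (3.2),
$$\Psi^+\le(1-\theta/2)\Psi+2\theta\|\xi\|^2.$$
Also, $\|x-p\|^2$ and $\|y-p\|^2$ are at most $2\Psi$. Hence, if $\mathbb E\|\xi\|^2\le\frac1{16}\mathbb E\|x-p\|^2+a^2$ at every step, then after $k$ steps
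$$\max\big\{\mathbb E\|x-p\|^2,\ \mathbb E\|y-p\|^2\big\}\le2r^2(1-\theta/4)^kd^2+16a^2. \tag{3.3}$$

For vectors $y,g$, let $P_j(y,g)$ be the minimizer of the $\lambda_j$-strongly convex function $\phi$ with
$$\nabla\phi(x)=g+\nabla f(x)-\nabla f(y)+(\lambda_j-1)(x-y).$$
The map $g\mapsto P_j(y,g)$ is $1/\lambda_j$-Lipschitz. By downward induction on $j$, we construct a routine $\hat P_j$ with
$$\mathbb E\|\hat P_j(y,g)-P_j(y,g)\|^2\le\delta^2\|P_j(y,g)-y\|^2+\omega_j^2. \tag{3.4}$$
For $j=J$, take $\hat P_J=y-g/\lambda_J$. Its error is at most $(\kappa/\lambda_J)\|P_J-y\|$.

For $j<J$, write $p=P_j(y,g)$ and $d=\|p-y\|$. The proximal map of $\phi$ with penalty $\frac12(\lambda_{j+1}-\lambda_j)\|x-u\|^2$ is
$$\operatorname{prox}(u)=P_{j+1}(u,\nabla\phi(u)).$$
A multiple $F$ of the Moreau envelope has gradient $r^2(u-\operatorname{prox}(u))$. It is $1$-strongly convex and $r^2$-smooth, with minimizer $p$. We run the above iteration on $F$, starting from $y$.

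To evaluate $\nabla F(u)$, we form an estimate $\tilde g$ of $\nabla\phi(u)$ by a call $(u,y,\tau)$ with
$$\tau=\min\{1,2\sqrt h\,r^{3-j}\},$$
and we use $\hat P_{j+1}(u,\tilde g)$ in place of $\operatorname{prox}(u)$. By Lemma 3.1, the root mean square distance from $P_{j+1}(u,\tilde g)$ to $\operatorname{prox}(u)$ is at most $\delta^2\|u-y\|+\omega$. We also have $\|\operatorname{prox}(u)-u\|\le\|u-p\|$. Together with (3.4) at level $j+1$, this bounds the root mean square error in $\nabla F(u)$ by
$$r^2\big(2\delta\|u-p\|+2\delta^2d+3\omega_{j+1}\big).$$
Thus (3.3) applies with $a^2=16r^4\delta^4d^2+36r^4\omega_{j+1}^2$. Since $16a^2\le\frac12\delta^2d^2+\omega_j^2$, taking $k=\lceil Cr\log r\rceil$ steps proves (3.4).

One execution of $\hat P_0$ makes $k^{j+1}$ calls at level $j$. Its cost is therefore at most $2J\sqrt h\,r^4(C\log r)^J$, where $J\le3+\log\kappa/(2\log r)$. We have $P_0(y,\nabla f(y))=x_*$. So, starting from $y=0$, we repeat $C\log\kappa$ times a full call followed by $\hat P_0$. As $r^J\le\kappa^C$, this gives (1) and (3) when the exponent in $\Lambda$ is large enough.

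Finally, (3.3) shows that the root mean squares of $\|u-y\|$ and of the value of $d$ at the next level are at most $Cr(d+\omega_j)$. Iterating this over the $J$ levels gives (2). ∎

### 3.2. Estimates for an arbitrary protocol

Fix $m\ge2$ and $\delta\in(0,1]$, and put $\nu=\sqrt{m-1}$. Let $n=2d$, and let $O_1,\dots,O_m$ be independent Haar matrices in $SO(d)$. Define
$$S_j=\begin{pmatrix}0&O_j\\O_j^\top&0\end{pmatrix},\qquad G=(2+\delta)I-\frac1\nu\sum_{j=1}^mS_j.$$
Each $S_j$ is symmetric, and $S_j^2=I$. Fix a unit vector $\psi_0\in\mathbb R^n$.

We consider $m$ parties, where party $j$ knows $O_j$. They write $B$ bits on a common board, deterministically and in a fixed order. The output $\hat x$ is a function of the board. Limits are taken as $n\to\infty$ with $m,\delta,\varepsilon$ fixed, and limits of random quantities are in probability.

**Proposition 3.4.** *There is a number $\beta_0=\beta_0(m,\delta)$ such that, with probability tending to one, $G\succeq\frac\delta2I$ and $x_*=\beta_0G^{-1}\psi_0$ has norm at most $1$. If $B\le c\,nm\,\delta^{-1/2}\log(1/\varepsilon)$, then*
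$$\limsup_{n\to\infty}\mathbb P(\|\hat x-x_*\|\le2\varepsilon)\le1/10.$$

We use two known facts.

- **(F1)** A function on $SO(d)$ that is $1$-Lipschitz in the Frobenius norm has variance at most $C/d$. Also, a Haar matrix $O$ conditioned on a set $R$ can be coupled with an unconditioned one $O^0$ so that $\mathbb E\|O-O^0\|_F^2\le(C/d)\log(1/\mathbb P(R))$. These follow from the logarithmic Sobolev inequality [M, Theorem 5.16] and from [OV].
- **(F2)** Every nontrivial reduced product of the $O_j^{\pm1}$ has trace $o(d)$ [CS], and $\|\sum_jO_j\|\to2\nu$ [CM, Theorem 1.5 and Section 2.2.1]. These statements pass from $O(d)$ to $SO(d)$ by conditioning on an event of fixed probability.

A *word* $w$ is a finite sequence of indices in which neighbors differ. We write $S_w$ for the corresponding product.

**Lemma 3.5.** *Let $w$ be a nonempty word with first letter $j$. Let $u,u'$ be random vectors of norm at most $2$, and suppose that $O_j$ is independent of $(u,u',(O_i)_{i\ne j})$. Then $\mathbb E(u^\top S_wu')^2\to0$, uniformly over such $u,u'$.*

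*Proof.* It suffices to treat one nonzero block $W$ of $S_w$. It is a reduced product that starts with a Haar matrix $O\in\{O_j,O_j^\top\}$. Condition on everything except $O$. For an antisymmetric matrix $X$, invariance under $O\mapsto e^{tX}O$ gives
$$\mathbb E_O\sum\pm W_1XW_2=0.$$
The sum is over the factorizations $W=W_1W_2$ just before an $O$, with sign $+$, or just after an $O^\top$, with sign $-$.

Multiply on the left by $X$, and sum over $X=e_ae_{a'}^\top-e_{a'}e_a^\top$ with $a<a'$. Since $\sum_XXZX=Z^\top-(\operatorname{Tr}Z)I$, we get
$$(d-1)\mathbb E_OW=\sum_{W_1\text{ nonempty}}\pm\mathbb E_O\big[(W_1^\top-(\operatorname{Tr}W_1)I)W_2\big].$$
By (F2), $\|\mathbb E_OW\|\to0$ in $L^2$. By (F1), the conditional variance of the bilinear form is $O(1/d)$. ∎

Given the content of the board, the $O_j$ are independent, and $O_j$ is a Haar matrix conditioned on a set $R_j$. Put $I_j=\log(1/\mathbb P(R_j))$, and let $M_j$ be the conditional mean of $S_j$. Then $\|M_j\|\le1$, and (F1) gives
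$$\|M_j\|_F^2\le CI_j/n. \tag{3.5}$$
The quantity $\mathbb E\sum_jI_j$ is the entropy of the board, so it is at most the expected length of the board. We assume from now on that $B=O(n)$, and we put $\eta=n^{-1/4}$.

**Lemma 3.6.** *For large $n$, each of the $B$ bits can be followed by extra bits from the same party so that the following holds. Let $\mathcal F_t$ be generated by the board after the $t$-th bit and its extra bits. Then*
$$\operatorname{Var}(u^\top S_ju'\mid\mathcal F_t)\le\eta \tag{3.6}$$
*for all $j,t$ and all unit vectors $u,u'$. At the end, $\mathbb E\sum_jI_j\le2B$.*

*Proof.* For $t=0$, (3.6) follows from (F1). A bit of party $j$ changes only the conditional law of $O_j$. As long as some pair $u,u'$ violates (3.6), party $j$ picks such a pair by a fixed rule and writes whether $\xi=u^\top(S_j-M_j)u'$ is positive. Since $|\xi|\le2$, this bit increases the conditional expectation of $\|M_j\|_F^2$ by at least $(\mathbb E|\xi|)^2\ge\eta^2/4$.

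Stop the protocol if the number $Z$ of extra bits reaches a given finite level. By (3.5),
$$\frac{\eta^2}4\,\mathbb EZ\le\frac Cn(B+\mathbb EZ).$$
Hence $\mathbb EZ\le B$ for large $n$, whatever the level. Letting the level tend to infinity proves the lemma. ∎

Write $M_j(t)=\mathbb E[S_j\mid\mathcal F_t]$ and $\Delta M_j(t)=M_j(t)-M_j(t-1)$, and let $M_w(t)$ be the product along $w$. These martingales start from zero, and at most one of them moves at each time. They satisfy
$$\sum_j\mathbb E\|M_j(B)\|_F^2\le CB/n. \tag{3.7}$$

**Lemma 3.7.** *For every word $w$ and every $\mathcal F_B$-measurable $\varphi$ with $\|\varphi\|\le1$,*
$$\varphi^\top(S_w-M_w(B))\psi_0\to0.$$

*Proof.* We condition on $\mathcal F_B$. By (F1), we can write $S_i=S_i^0+U_i$, where the pairs $(S_i,S_i^0)$ are independent, $S_i^0$ has the unconditioned law, and $\mathbb E\|U_i\|_F^2\le CI_i/n$. The last quantity is bounded in probability.

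By telescoping, $(S_w-M_w)\psi_0$ is a sum of $|w|$ vectors of the form $S_vu$. Here $u=(S_j-M_j)y$, the vector $y$ is fixed with $\|y\|\le1$, and $vj$ is a word. Now replace the factors of $S_v$ by the matrices $S_i^0$, one at a time from the right. It remains to prove, for every vector of the form $z=S_v^0u$, that $\varphi^\top z\to0$, and that $U_iz\to0$ whenever $ivj$ is a word.

For the second claim, obtain $u'$ and $z'$ by resampling all pairs except the $i$-th. If $v$ is empty, then $u'$ is independent of $u$, and (3.6) gives $\mathbb E\langle z,z'\rangle^2\le4\eta$. Otherwise,
$$\langle z,z'\rangle=u^\top(S_v^0)^\top(S_v^0)'u'.$$
The matrix here is a product along a word in independent Haar letters, because the first letter of $v$ was resampled. Its leftmost letter does not belong to party $j$, so it is independent of $u,u'$ and the other letters. Lemma 3.5, with at most $2m$ letters, gives $\mathbb E\langle z,z'\rangle^2\to0$ uniformly.

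Condition on the $i$-th pair and apply the Cauchy–Schwarz inequality. This gives
$$\mathbb E\|U_iz\|^2=\mathbb E\big\langle U_i^2,\mathbb E[zz^\top\mid S_i,S_i^0]\big\rangle_F\le2\big(\mathbb E\|U_i\|_F^2\big)^{1/2}\big(\mathbb E\langle z,z'\rangle^2\big)^{1/2}\to0.$$
For the first claim, resample all pairs and use $\mathbb E(\varphi^\top z)^2\le(\mathbb E\langle z,z'\rangle^2)^{1/2}$. ∎

The next lemma says that the factors of a product can only be learned in order, from right to left. Define martingales by
$$y_\emptyset=\psi_0,\qquad y_{jv}(t)=\sum_{s\le t}\Delta M_j(s)\,y_v(s-1).$$

**Lemma 3.8.** *For every word $w$, we have $\max_t\|M_w(t)\psi_0-y_w(t)\|\to0$.*

*Proof.* In this proof, $C$ may depend on the bound for $B/n$. The difference vanishes for $|w|\le1$. Let $w=ijv$, and assume the claim for shorter words. Since $M_i$ and $y_{jv}$ never move together,
$$M_i(t)y_{jv}(t)=y_w(t)+X(t),\qquad X(t)=\sum_{s\le t}M_i(s-1)\Delta M_j(s)y_v(s-1).$$
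It suffices to prove that $\max_t\|X(t)\|\to0$.

Fix $a,\zeta>0$. Let $T$ be the first time, capped at $B$, at which $\|M_i\|_F>a$ or $\|y_{v'}\|>2$ for some suffix $v'$ of $v$, including $v$ itself. By (3.7) and the induction hypothesis, $\mathbb P(T<B)\le C/a^2+o(1)$. The pair $(M_i,y_v)$, stopped at $T$, is a martingale with second moment at most $C$.

Put $T_0=0$. Let $T_{k+1}$ be the first time, capped at $T$, at which this pair is farther than $\zeta$ from its value at $T_k$. By orthogonality of increments, the expected number of nonempty intervals $(T_k,T_{k+1}]$ is at most $1+C/\zeta^2$.

On each interval, freeze $M_i$ and $y_v$ at their values at $T_k$. By (3.7), this changes $X(T)$ by a vector with second moment at most $C\zeta^2$. The frozen sum is
$$\sum_kM_i(T_k)\big[M_j(T_{k+1})-M_j(T_k)\big]y_v(T_k).$$
Its terms are orthogonal. By Jensen's inequality and (3.6), applied to each row of $M_i(T_k)$, a term with $T_k<T$ has conditional second moment at most $4a^2\eta$. Therefore
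$$\mathbb E\|X(T)\|^2\le C\zeta^2+Ca^2\eta(1+\zeta^{-2}).$$
Apply Doob's inequality, and let $n\to\infty$, $\zeta\to0$ and $a\to\infty$, in this order. ∎

*Proof of Proposition 3.4.* By (F2), $G\succeq\frac\delta2I$ with probability tending to one. Put
$$\chi=\frac m{m-1},\qquad\psi_k=\nu^{-k}\sum_{|w|=k}S_w\psi_0.$$
By Lemma 3.5 and $S_j^2=I$, the $\psi_k$ are asymptotically orthogonal, and $\|\psi_k\|^2\to\chi$ for $k\ge1$. The matrix $\nu^{-1}\sum_jS_j$ maps $\psi_0$ to $\psi_1$, maps $\psi_1$ to $\psi_2+\chi\psi_0$, and maps $\psi_k$ to $\psi_{k+1}+\psi_{k-1}$ for $k\ge2$.

Define $\vartheta\in(1/3,1)$ by $\vartheta+1/\vartheta=2+\delta$. Then $\log(1/\vartheta)\le\sqrt\delta$, and for $l\ge2$,
$$G\sum_{k\le l}\vartheta^k\psi_k=(2+\delta-\chi\vartheta)\psi_0+\vartheta^{l+1}\psi_l-\vartheta^l\psi_{l+1}.$$
Take $\gamma=\frac12\sqrt{1-\vartheta^2}$ and $\beta_0=\gamma(2+\delta-\chi\vartheta)$. Letting $n\to\infty$ and then $l\to\infty$, we find
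$$\|x_*\|^2\to\gamma^2\Big(1+\frac{\chi\vartheta^2}{1-\vartheta^2}\Big)\le\frac12,\qquad\langle x_*,\psi_k\rangle\to\gamma\chi\vartheta^k\quad(k\ge1). \tag{3.8}$$

Let $K$ be the largest integer with $\vartheta^K\ge8\varepsilon$. Then $K\ge1$, $\vartheta^K\le1/2$, and $K\ge c'\delta^{-1/2}\log(1/\varepsilon)$ for an absolute constant $c'>0$.

Put $Y_k=\nu^{-k}\sum_{|w|=k}y_w$, and let $Y_{k,j}$ be the part of this sum over words starting with $j$. If party $j$ moves at time $t$, then for $k\ge1$,
$$\Delta Y_k(t)=\Delta Y_{k,j}(t)=\nu^{-1}\Delta M_j(t)\,(Y_{k-1}-Y_{k-1,j})(t-1).$$
Define
$$Z_k=\|Y_k\|^2+\sum_j\|Y_{k,j}\|^2,\qquad\sigma_t=\nu^{-2}\sum_j\mathbb E\big[\|\Delta M_j(t)\|_F^2\mid\mathcal F_{t-1}\big].$$
We obtain
$$\mathbb E[Z_k(t)\mid\mathcal F_{t-1}]\le Z_k(t-1)+4\sigma_tZ_{k-1}(t-1).$$
With $\lambda=10^5$, it follows that
$$\exp\Big(-4\lambda\sum_{s\le t}\sigma_s\Big)\sum_{k<2K}\lambda^kZ_k(t)$$
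is a supermartingale that starts from $1$.

By (3.7), $\mathbb E\sum_t\sigma_t\le CB/(nm)$. If the constant $c$ in the proposition is small, two applications of Markov's inequality show the following. With probability at least $9/10$, we have $4\lambda\sum_t\sigma_t\le K$ and the final value of the supermartingale is at most $20$. On this event,
$$\sum_{k=K}^{2K-1}\|Y_k(B)\|^2\le20(e/\lambda)^K\le\vartheta^{2K}/100.$$

We may project $\hat x$ onto the unit ball. Lemmas 3.7 and 3.8 then give $\langle\hat x,\psi_k-Y_k(B)\rangle\to0$. On the above event, Bessel's inequality for $\psi_K,\dots,\psi_{2K-1}$ and (3.8) yield
$$\|\hat x-x_*\|\ge\tfrac12\vartheta^K\sqrt{1-\vartheta^{2K}}-\tfrac1{10}\vartheta^K-o(1)\ge2.6\,\varepsilon-o(1).$$
This proves the proposition. ∎

## 4. Proofs of the main theorems

*Proof of Theorem 2.1(1) and Theorem 2.2(1).* Let $b$ be admissible.

First let $1\le|A|\le N/2$. Give the agents in $A$ the cost $\frac\mu2\|x\|^2$ and the others the cost $\frac\mu2\|x-u\|^2$, with $u$ uniform in the unit ball. Then $x_*$ is uniform in a ball of radius at least $1/2$. If at most $B$ bits cross the cut, then for a fixed seed an agent in $A$ has at most $2^B$ possible outputs. Hence $2^B(2\varepsilon)^n\ge2/3$, and so
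$$b(\partial A)\ge c\qquad\text{for every nonempty }A\subsetneq\mathcal V. \tag{4.1}$$

Now let $A_1,\dots,A_m$ be disjoint and nonempty. Put
$$s=\min_j|A_j|,\qquad a=\frac{Ls\nu}{4N},\qquad\delta=\frac{2\mu}a.$$
Then $1/\delta\ge\kappa\sqrt m\,s/(12N)$. If $\delta>1$, the required bound follows from (4.1). So assume $\delta\le1$.

We give all agents quadratic costs with linear term $-a\beta_0\langle\psi_0,x\rangle$. In each $A_j$, exactly $s$ agents receive the Hessian
$$2\mu I+\frac{aN}s\Big(\frac2mI-\frac1\nu S_j\Big).$$
All other agents receive $2\mu I$. These Hessians have norm at most $2\mu+L/2\le L$, and their average is $aG$. By Proposition 3.4, Assumptions 1 and 2 hold with probability tending to one. If $m=2$, every Hessian is positive definite, so Assumption 4 holds as well.

Fix a seed for which the protocol succeeds on this random problem with probability at least $2/3-o(1)$. Party $j$ simulates the agents of $A_j$ and writes on the board every bit that leaves $A_j$. The remaining agents have known costs, so every party can simulate them. At the end, party $1$ writes the output of one of its agents, rounded to an $\varepsilon$-net of the ball of radius $2$. The board has length at most
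$$\big(m\max_jb(\partial A_j)+C\big)\,n\log(1/\varepsilon).$$
Proposition 3.4 forces $\max_jb(\partial A_j)\ge c\delta^{-1/2}-C$. Together with (4.1), this gives
$$\max_jb(\partial A_j)\ge c\sqrt{1+1/\delta}.$$
This proves Theorem 2.2(1). Taking $m=2$ and the family $(A,\mathcal V\setminus A)$ proves Theorem 2.1(1). ∎

*Proof of Theorem 2.1(2) and Theorem 2.2(2).* Normalize $b$ as in Section 2.2, and let $n\ge N^2$. We construct a protocol that sends at most
$$C\,\mathcal C\,(\log N)^5\log(N\kappa)\;b_e\,n\log(\kappa/\varepsilon) \tag{4.2}$$
bits over each link $e$. Both statements follow from this bound.

*Step 1: placing the tree in the network.* In this step we use the original root of Lemma 2.3, and we put $b_{\rm root}=0$. For an internal node $v$, let $s_v$ be the sum of $b_u$ over its children $u$. Cuts are subadditive, so $s_v\ge b_v$.

Each internal node $v$ independently designates a child $u$, with probability $b_u/s_v$. Following designated children from $v$ leads to a leaf, which we call the *host* of $v$. A leaf is its own host. The descent from $v$ passes through a given strict descendant $u$ with probability at most $b_u/s_v$.

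For each non-root $v$, place a demand $b_v$ between the hosts of $v$ and of its parent. Route it in the tree along the two descents and the edge above $v$. The descent from an internal node $v$ carries a demand of at most $b_v+s_v\le2s_v$. Hence the expected load on the edge above $u$ is at most $C(\log N)b_u$.

Apply Lemma 2.3 to the expected demands. We obtain a random *embedding*, consisting of the hosts and a path in $\mathcal G$ for each tree edge, such that
$$\mathbb E\sum_vb_v\,\mathbf 1\{\text{the path of the edge above }v\text{ contains }e\}\le C(\log N)^4b_e\qquad(e\in\mathcal E). \tag{4.3}$$

By Carathéodory's theorem, we may assume that there are at most $|\mathcal E|+1\le N^2$ embeddings, with probabilities $\alpha_k$. Split the coordinates into $N^2$ nearly equal blocks, and assign at most $\lfloor2N^2\alpha_k\rfloor$ blocks to the $k$-th embedding. This is possible because these integers sum to at least $N^2$. The average over the blocks then satisfies (4.3) with an extra factor $2$.

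Each block uses its own embedding. By Proposition 3.3(2), the host of the root can run its block of the iteration without seeing the other blocks.

*Step 2: quantization.* All agents maintain a point $x_0$ and a number $R$ with $\|\nabla f(x_0)\|\le\mu R$. Initially $x_0=0$ and $R=\kappa$. An *attempt* applies Proposition 3.3 to the costs $f_i(x_0+Rx)/(\mu R^2)$.

Before a query point is sent, any block of norm greater than $20\Lambda$ is replaced by zero. We call this clipping. The point is then rounded to the grid $(\Delta/\sqrt n)\mathbb Z^n$, where $\Delta=\omega/(\kappa\Lambda+N)$. Each selected leaf rounds its contribution to the same grid. Since $\pi_i\ge\tau\ge1/\Lambda$, the map $\nabla\hat f$ is $\kappa\Lambda$-Lipschitz. Thus rounding changes each answer by at most $\omega$.

Every transmitted query point and every final sum has norm at most $(N\kappa)^C$. For a full call, this uses $\|\nabla f(0)\|\le1$ in the rescaled problem. In grid units, a block of length $n'$ therefore lies in the set $\mathcal Z$ of integer points of a fixed ball, and $\log|\mathcal Z|\le Cn'\log(N\kappa)$.

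Choose a prime $p\in(|\mathcal Z|^2,2|\mathcal Z|^2]$. A random linear form modulo $p$ is injective on $\mathcal Z$ with positive probability, so we may fix an injective one. The leaves send the values of this form, the internal nodes add them modulo $p$, and the root decodes the sum. Each use of a tree edge thus takes $Cn'\log(N\kappa)$ bits per block, however large the individual gradients are.

*Step 3: the number of uses.* The total cost of an attempt exceeds $20\mathcal C$ with probability at most $1/20$. Suppose that it does not. Given the list of costs, the number of calls that use the edge above $v$ is a sum of independent Bernoulli variables with total mean at most $20\mathcal Cb_v$.

There are fewer than $2N$ tree edges, and $b_v\ge1$. By the Chernoff bound, with probability at least $9/10$ overall, every tree edge is used at most $C\mathcal Cb_v\log N$ times. This event is determined by the seed. The agents skip the attempt if it fails.

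*Step 4: halving.* At the end of an attempt, the root makes a full call at the output $\hat x$, clipped and rounded as above, and sends the answer to all leaves. If the answer has norm at most $1/4$, every agent replaces $(x_0,R)$ by $(x_0+R\hat x,R/2)$. This preserves the inequality $\|\nabla f(x_0)\|\le\mu R$.

Proposition 3.3 applies to the run with rounding but no clipping. By Markov's inequality, that run has a point of norm greater than $20\Lambda$ with probability at most $1/100$. Outside this event, it coincides with the actual run. Its output is farther than $1/(10\kappa)$ from the minimizer with probability at most $1/100$. Hence each attempt halves $R$ with conditional probability at least $1/2$.

After $C\log(\kappa/\varepsilon)$ attempts, we have $\|x_0-x_*\|\le R\le\varepsilon$ with probability at least $2/3$. All agents output $x_0$. The order of the transmissions depends only on the seed. Multiplying the bounds of the four steps gives (4.2). ∎

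## 5. Examples

We now give all links the same budget and ask for its smallest admissible value. By Theorem 2.1, for convex local costs this value is
$$\max_{1\le|A|\le N/2}\frac{\sqrt{1+\kappa|A|/N}}{|\partial A|},$$
up to polylogarithmic factors. For large $\kappa$, the graph therefore enters through its two-dimensional isoperimetric constant $\min_A|\partial A|/\sqrt{|A|}$.

### 5.1. Standard networks

For $|A|\le N/2$, a star or an expander has $|\partial A|\gtrsim|A|$. A rectangular grid with shorter side $a$ has $|\partial A|\gtrsim\min\{\sqrt{|A|},a\}$. In $\Gamma_*$, we use $m\min_j|A_j|\le N$. The extremal configurations are then single agents and halves of the network. Up to the factors in Theorems 2.1 and 2.2, the smallest budgets are as follows.

| Network | Convex local costs | Only $f$ convex |
|---|---|---|
| Path or ring | $\sqrt\kappa$ | $\sqrt\kappa$ |
| Grid with shorter side $a$ | $1+\sqrt\kappa/a$ | $1+\sqrt\kappa/a+\sqrt\kappa/N^{1/4}$ |
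| Square grid, star, bounded-degree expander | $1+\sqrt{\kappa/N}$ | $1+\sqrt\kappa/N^{1/4}$ |

A square grid and an expander need the same budget, although their spectral gaps differ by a factor of order $N$.

### 5.2. The effect of local convexity

Take a square grid with $\kappa=N$. With convex local costs, $n\operatorname{polylog}(N)\log(1/\varepsilon)$ bits per link suffice. By the proof of (4.1), this is within logarithmic factors of the cost of computing a single average.

If only the aggregate cost is convex, the family of all single agents shows that the budget must be at least $c\,nN^{1/4}\log(1/\varepsilon)$ bits per link. Thus the single-cut condition (1.1), which characterizes the convex class, fails by a polynomial factor for the class considered in [CL].
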